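# THE JORDAN PRODUCT MERIT FUNCTION QUANTIZES THE DUALITY GAP OF A SYMMETRIC CONE PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the merit function of Sun, Zhang, Yu and Lin on the optimality system of a linear symmetric cone program, without assuming that this system has a solution. Along sequences that drive the merit function to zero, the objective values stay bounded and accumulate in a finite set that depends only on the program. If the primal and the dual are both feasible, the extreme elements of this set are the two optimal values, and a positive duality gap disconnects all sufficiently low level sets. Every nonempty finite set occurs, and for semidefinite programs of order $r$ the largest possible size is $2^{\Theta(r^2)}$. For semidefinite programs with rational data, deciding whether the infimum of the merit function is zero is $\exists\mathbb R$-complete. The upper bounds rest on a measure estimate whose constant depends only on the dimension and is necessarily exponential in it.

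**Key words:** *symmetric cone complementarity problem, merit function, duality gap, Euclidean Jordan algebra, existential theory of the reals*

**Mathematics Subject Classification:** *90C33, 90C22, 90C46, 14P10*

## 1 Introduction

Let $\mathcal K$ be the symmetric cone of a Euclidean Jordan algebra $\mathbb V$ of dimension $n$ and rank $r$. For mappings $F,G:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for a point $\zeta$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1.1}$$
Extending a scalar function of Tseng [19], Sun, Zhang, Yu and Lin [18] proposed to solve (1.1) by minimizing
$$\Psi(\zeta):=\psi(F(\zeta),G(\zeta)),\qquad \psi(x,y):=\tfrac12\|x\circ y\|^2+\tfrac12\|x_-\|^2+\tfrac12\|y_-\|^2 .$$

Their first test problems come from conic programming. Given a subspace $\mathcal L\subseteq\mathbb V$ and $c,d\in\mathbb V$, consider the primal and dual programs
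$$v_P:=\inf\{\langle c,x\rangle : x\in(d+\mathcal L)\cap\mathcal K\},\qquad v_D:=\sup\{\langle d,c-y\rangle : y\in(c+\mathcal L^\perp)\cap\mathcal K\}. \tag{1.2}$$
With $\Pi$ the orthogonal projector onto $\mathcal L$, their optimality system is (1.1) for
$$F(\zeta):=d+\Pi\zeta,\qquad G(\zeta):=c-(I-\Pi)\zeta ; \tag{1.3}$$
see [6]. The objective is $f(\zeta):=\langle c,F(\zeta)\rangle$.

The error bounds in [18] require that (1.1) be solvable. It is not solvable when $v_D<v_P$, or when an optimal value is not attained, and yet $\Psi$ can still be made arbitrarily small. What objective value does one then obtain? Call $\{\zeta^k\}$ a *null sequence* if $\Psi(\zeta^k)\to0$. We ask for the structure of
$$\Lambda:=\{v\in\mathbb R : f(\zeta^k)\to v\text{ for some null sequence }\{\zeta^k\}\}.$$

For the usual residuals, the answer can be a continuum. Tsuchiya, Lourenço, Muramatsu and Okuno [20] showed for semidefinite programs that regularization and certain infeasible interior-point methods lead to values between $v_D$ and $v_P$. In [21] they proved that regularization reaches every value in the gap when both programs are feasible with singularity degree one. The natural residual and the Fischer–Burmeister function also admit a continuum of limits (Remark 5.3). Small residuals can moreover hide large errors when there is no gap [14, 16].

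In this paper, we show that $\Psi$ behaves differently.

- The set $\Lambda$ has at most $125^n$ elements. If both programs are feasible, then $\min\Lambda=v_D$ and $\max\Lambda=v_P$, and a positive gap creates a barrier between the corresponding null sequences (Theorems 3.2 and 4.1, Corollary 4.2).
- Every nonempty finite set is $\Lambda$ for some pair of feasible programs. For semidefinite programs of order $r$, the maximum of $|\Lambda|$ is $2^{\Theta(r^2)}$ (Theorems 5.2 and 5.4).
- Deciding whether $\inf\Psi=0$ for a rational semidefinite program is complete for the existential theory of the reals (Theorem 5.6). In contrast, the duality gap and the infeasibility can be driven to zero together exactly when neither program is strongly infeasible, which is a convex condition [20].

The last two results hold because null sequences of a convex program can detect local minimizers of nonconvex rank-constrained problems. All results concern null sequences as such. We do not claim that a given descent method produces one.

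Our main tool, Theorem 3.1, is of Sard type. Yomdin's quantitative theorem [22] concerns bounded sets. The theorems on asymptotic critical values in [10, 11] require a residual that decays fast relative to the norm of the iterate. Null sequences may be unbounded and obey no such rate. We borrow from D'Acunto and Kurdyka [7] the idea of following a curve of minimizers on the levels of $f$. The condition $\Psi\to0$ is related to the complementary approximate KKT condition [4] and its symmetric cone version [3], in which the primal sequence converges, and we use the penalty construction customary in that literature.

Section 2 collects the tools. Section 3 proves the measure estimate and the finiteness of $\Lambda$, and Section 4 treats duality gaps. Section 5 contains the examples and the complexity result. Throughout, $\langle x,y\rangle=\mathrm{Tr}(x\circ y)$, $e$ is the identity, and $x_+$ and $x_-$ are the projections of $x$ onto $\mathcal K$ and $-\mathcal K$. We write $\mathrm{meas}$ for Lebesgue measure on $\mathbb R$.

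## 2 Preliminaries

The following facts are in [8, Chapters II–IV]. The eigenvalues of $x$ are the roots of a monic polynomial $\chi_x(T)$, which is homogeneous of degree $r$ in $(x,T)$. If $x=\sum_i\lambda_ie_i$ for a complete system of orthogonal idempotents, then $\mathbb V$ is the orthogonal sum of the Peirce spaces $\mathbb V_{ij}=\mathbb V_{ji}$. Multiplication by $x$ acts on $\mathbb V_{ij}$ as $(\lambda_i+\lambda_j)/2$. Writing $y=\sum_{i\le j}y_{ij}$, we obtain
$$\|x\circ y\|^2=\sum_{i\le j}\frac{(\lambda_i+\lambda_j)^2}{4}\|y_{ij}\|^2\ \le\ \sum_{i\le j}\frac{\lambda_i^2+\lambda_j^2}{2}\|y_{ij}\|^2=\langle x^2,y^2\rangle. \tag{2.1}$$
For symmetric matrices, the right-hand side is $\|xy\|_F^2$. Our first lemma reverses (2.1) near the cone, with no bound on $x$ or $y$.

**Lemma 2.1.** *For all $x,y\in\mathbb V$,*
$$\langle x^2,y^2\rangle^{1/2}\le 2r\big(\|x\circ y\|+\|x_-\|\,\|y_-\|\big).$$
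*In particular, if $0<\kappa\le\frac12$ and $\psi(x,y)\le\kappa^2$, then $\langle x^2,y^2\rangle^{1/2}<4r\kappa$.*

*Proof.* Use a Jordan frame of $x$. Put $w:=x\circ y$, $y_i:=\langle y,e_i\rangle$ and $w_i:=\langle w,e_i\rangle=\lambda_iy_i$.

Let $i<j$. If $u\in\mathbb V_{ij}$ and $\|u\|^2=2$, then $u^2=e_i+e_j$, so $(e_i+e_j-u)/2$ is an idempotent. Pairing it with $y+\|y_-\|e\in\mathcal K$ gives
$$\sqrt2\,\|y_{ij}\|\le y_i+y_j+2\|y_-\|.$$
Let $m:=\min\{|\lambda_i|,|\lambda_j|\}$ if $\lambda_i\lambda_j<0$, and $m:=0$ otherwise. Then $m\le\|x_-\|$ and $\max\{|\lambda_i|,|\lambda_j|\}\le|\lambda_i+\lambda_j|+m$. Hence
$$\max\{|\lambda_i|,|\lambda_j|\}\,\|y_{ij}\|\le 2\|w_{ij}\|+\frac{|w_i|+|w_j|}{\sqrt2}+\sqrt2\,\|x_-\|\,\|y_-\|.$$
We also have $|\lambda_i|\,\|y_{ii}\|=|w_i|$. Minkowski's inequality now yields
$$\langle x^2,y^2\rangle^{1/2}\le(2+\sqrt{r-1})\|w\|+r\|x_-\|\,\|y_-\|,$$
which implies the first claim. The second follows from $\|w\|\le\sqrt2\kappa$ and $\|x_-\|\,\|y_-\|\le\kappa^2\le\kappa/2$. □

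We use standard properties of semialgebraic sets [5]: cell decomposition, semialgebraic choice, and piecewise analyticity of semialgebraic functions of one variable. We also need three classical bounds.

- *Bézout's inequality* [9]. For a complex algebraic set defined by polynomials of degrees $d_1,\dots,d_s$, the degrees of the irreducible components sum to at most $d_1\cdots d_s$.
- *Milnor's bound* [12, Theorem 3]. A subset of $\mathbb R^m$ defined by one non-strict polynomial inequality of degree at most four has at most $3\cdot5^{m-1}$ connected components.
- *Landau's theorem, with Ahlfors' constant* [2]. If $u$ is holomorphic on a disc with center $\tau$ and radius $\varrho$, its image contains discs of every radius below $\varrho|u'(\tau)|/2$.

**Lemma 2.2.** *Let $P\ne0$ be a polynomial in two variables of degree at most $E$. There is a set $\Sigma\subset\mathbb C$ of at most $E^2$ points such that every analytic function $h$ on a real interval with $P(\tau,h(\tau))\equiv0$ satisfies*
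$$|h'(\tau)|\le\frac{2\pi E}{\operatorname{dist}(\tau,\Sigma)}\,|h(\tau)|,\qquad\tau\notin\Sigma .$$

*Proof.* Consider the irreducible factors $Q(\tau,\lambda)$ of $P$ that involve both variables. For such a factor of degree $m$, the polynomial $Q(\tau,0)\operatorname{Res}_\lambda(Q,\partial_\lambda Q)$ is nonzero and has degree at most $m^2$. Let $\Sigma$ consist of the zeros of all these polynomials.

We may assume that $h$ is not constant, so that it satisfies one such factor $Q$. On any disc centered at $\tau$ that avoids $\Sigma$, the germ of $h$ continues to a holomorphic function without zeros. This function takes each value at most $m$ times. Therefore the image of $u:=\log h$ contains no $m+1$ points that are congruent modulo $2\pi i$, and so it contains no disc of radius greater than $\pi m$. Landau's theorem gives the estimate. □

## 3 Objective Values on Level Sets

In this section, $F$ and $G$ are any affine mappings for which there is a function $f$ with
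$$\nabla f(\zeta)=\nabla F(\zeta)G(\zeta), \tag{3.1}$$
where $\nabla F$ is the transposed Jacobian. Then $f$ is a polynomial of degree at most two. Condition (3.1) holds for (1.3). It also holds for $F(\zeta)=\zeta$ and $G=\nabla f$ with $f$ quadratic, which covers the semidefinite test problems of [18]. Define
$$\gamma:=10^3\,r^5\,27^n,\qquad I_\kappa:=\{f(\zeta):\Psi(\zeta)\le\kappa^2\}.$$

**Theorem 3.1.** *For $0<\kappa\le\frac12$, we have $\operatorname{meas}I_\kappa\le\gamma\kappa$.*

*Proof.* Let $g(\zeta):=\langle F(\zeta)^2,G(\zeta)^2\rangle$, a nonnegative polynomial of degree at most four. For $\omega,\varepsilon>0$, put
$$S:=\{f(\zeta):g(\zeta)+\varepsilon(\|\zeta\|+1)^2<\omega^2\}.$$
We shall prove
$$\operatorname{meas}S\le202\,r^{7/2}\,27^n\,\omega. \tag{3.2}$$
As $\varepsilon\downarrow0$, these sets increase to $\{f(\zeta):g(\zeta)<\omega^2\}$. The theorem then follows from Lemma 2.1 with $\omega=4r\kappa$.

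*Step 1: a curve of bounded degree.* A generic fiber of a polynomial map $\mathbb C^{n+1}\to\mathbb C^n$ has dimension at most one. We can therefore choose $p\in\mathbb V$ with $\|p\|\le1$ such that the complex solution set of
$$\nabla g(\zeta)+2\varepsilon(\zeta-p)=\nu\nabla f(\zeta),\qquad\chi_{F(\zeta)}(\lambda)=0 \tag{3.3}$$
in the unknowns $(\zeta,\nu,\lambda)$ has dimension at most one. Call this set $Z$. The degrees of its components sum to at most $D:=r3^n$.

The function $f$ has at most one critical value. For any other $\tau\in S$, the minimum of $g+\varepsilon\|\cdot-p\|^2$ on $\{f=\tau\}$ is attained and is below $\omega^2$. The minimizer satisfies the first equation in (3.3) for a real $\nu$. We may thus select semialgebraic functions $\zeta(\tau)$ and $\nu(\tau)$ that satisfy this equation, with
$$f(\zeta(\tau))=\tau,\qquad g(\zeta(\tau))<\omega^2 .$$
Put $x:=F(\zeta(\tau))$ and $y:=G(\zeta(\tau))$, and write $x=\sum_i\lambda_ie_i$ with *distinct* eigenvalues $\lambda_i$. After finitely many points are removed, $S$ is a finite union of open intervals on each of which $\zeta$, $\lambda_i$ and $e_i$ are analytic. Each triple $(\zeta(\tau),\nu(\tau),\lambda_i(\tau))$ lies in $Z$.

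*Step 2: a pointwise inequality.* Differentiating $f(\zeta(\tau))=\tau$ and using (3.1), we get
$$1=\langle\dot x,y\rangle=\sum_i\dot\lambda_i\langle e_i,y\rangle+\sum_i\lambda_i\langle\dot e_i,y\rangle. \tag{3.4}$$
Since $e_i^2=e_i$, we have $2e_i\circ\dot e_i=\dot e_i$, that is, $\dot e_i\in\bigoplus_{j\ne i}\mathbb V_{ij}$. By (2.1),
$$|\lambda_i\langle\dot e_i,y\rangle|\le\sqrt2\,\omega\|\dot e_i\|,\qquad\sum_i|\lambda_i\langle e_i,y\rangle|=\sum_i|\langle e_i,x\circ y\rangle|\le\sqrt r\,\omega .$$

By Bézout's inequality, the image of $Z$ under $(\zeta,\nu,\lambda)\mapsto(f(\zeta),\lambda)$ lies in a plane curve of degree at most $2D$. Let $\Sigma$ be the set that Lemma 2.2 provides for this curve, and put $\varrho:=8\pi\sqrt r\,D\omega$.

If $\operatorname{dist}(\tau,\Sigma)\ge\varrho$, then $|\dot\lambda_i|\le|\lambda_i|/(2\sqrt r\,\omega)$ for every $i$. The first sum in (3.4) is then at most $\frac12$, and consequently
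$$\sum_i\|\dot e_i\|\ge\frac1{2\sqrt2\,\omega}. \tag{3.5}$$
The remaining values of $\tau$ have measure at most $2\varrho(2D)^2=64\pi\sqrt r\,D^3\omega$.

*Step 3: the total rotation of the idempotents.* Let $Q_m(x,\lambda;T)$ be the quotient in the division of $\chi_x(T)$ by $(T-\lambda)^m$. If $\lambda_i$ has multiplicity $m$, then
$$e_i=\frac{Q_m(x,\lambda_i;x)}{Q_m(x,\lambda_i;\lambda_i)} .$$
The denominator is nonzero, and both numerator and denominator are polynomials of degree at most $r$ in $(\zeta,\lambda_i)$.

Fix a unit vector $a\in\mathbb V$, a multiplicity $m$, and a component $\Gamma$ of $Z$. If the denominator vanishes identically on $\Gamma$, then $\Gamma$ contains none of our triples of multiplicity $m$. Otherwise the equation
$$\langle Q_m(x,\lambda;x),a\rangle=b\,Q_m(x,\lambda;\lambda)$$
holds identically on $\Gamma$ for at most one $b$. For any other $b$, it has at most $r\deg\Gamma$ solutions on $\Gamma$.

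Distinct pairs $(\tau,i)$ give distinct points of $Z$. Summing over $m$ and $\Gamma$, we see that for almost every $b$ at most $r^2D$ pairs satisfy $\langle e_i(\tau),a\rangle=b$. Since $|\langle e_i,a\rangle|\le\sqrt r$, the change of variables formula gives
$$\int_S\sum_i|\langle\dot e_i,a\rangle|\,d\tau\le2r^{5/2}D.$$
Letting $a$ run through an orthonormal basis, we obtain $\int_S\sum_i\|\dot e_i\|\,d\tau\le2nr^{5/2}D$.

Hence (3.5) holds on a set of measure at most $4\sqrt2\,nr^{5/2}D\omega$. Together with Step 2, this shows
$$\operatorname{meas}S\le\big(64\pi\,27^n+4\sqrt2\,n\,3^n\big)r^{7/2}\omega ,$$
which implies (3.2). □

We now pass from level sets to null sequences.

**Theorem 3.2.** *The set $\Lambda$ has at most $125^n$ elements, and it is nonempty if and only if $\inf\Psi=0$. In that case there is $\kappa_0>0$, depending on the data, such that*
$$\operatorname{dist}(f(\zeta),\Lambda)\le\gamma\sqrt{\Psi(\zeta)}\qquad\text{whenever }\Psi(\zeta)\le\kappa_0^2. \tag{3.6}$$
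*In particular, $f$ is bounded along every null sequence.*

*Proof.* If $\inf\Psi>0$, there is no null sequence. Assume that $\inf\Psi=0$.

Since $\|x_-\|=\min_a\|x-a^2\|$, the set $I_\kappa$ is a continuous image of
$$\{(\zeta,a,b)\in\mathbb V^3:\|F(\zeta)\circ G(\zeta)\|^2+\|F(\zeta)-a^2\|^2+\|G(\zeta)-b^2\|^2\le2\kappa^2\}. \tag{3.7}$$
By Milnor's bound, $I_\kappa$ is a union of at most $125^n$ intervals. For $\kappa\le\frac12$, each has length at most $\gamma\kappa$. As $\Lambda\subseteq\overline{I_\kappa}$ for every $\kappa>0$, it follows that $|\Lambda|\le125^n$.

Apply cell decomposition to $\{(\kappa,\tau):\tau\in I_\kappa\}$. There is $\kappa_0\in(0,\frac12]$ such that, over $(0,\kappa_0]$, this set is a finite union of continuous graphs and bands between them. So if $0<\kappa\le\kappa_0$ and $\tau\in I_\kappa$, there is a continuous function $h$ on $(0,\kappa]$ with $h(\kappa)=\tau$ and $h(t)\in I_t$.

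The sets $I_t$ increase with $t$. Thus $h((0,t])$ is an interval contained in $I_t$, and its length is at most $\gamma t$. It follows that $h$ has a limit at $0$. This limit belongs to $\Lambda$ and is within $\gamma\kappa$ of $\tau$. Hence $\Lambda\ne\emptyset$, and (3.6) holds when $\Psi(\zeta)>0$. When $\Psi(\zeta)=0$, we have $f(\zeta)\in\Lambda$ by definition. □

## 4 Results Related to Duality Gaps

From now on, $F$, $G$ and $f$ come from (1.2) and (1.3). The map $\zeta\mapsto(x,y):=(F(\zeta),G(\zeta))$ is an affine bijection onto $(d+\mathcal L)\times(c+\mathcal L^\perp)$. On this set,
$$\langle x,y\rangle=\langle c,x\rangle-\langle d,c-y\rangle. \tag{4.1}$$
We set $v_P=+\infty$ or $v_D=-\infty$ when the corresponding program is infeasible.

**Theorem 4.1.** *Every $v\in\Lambda$ satisfies $v_D\le v\le v_P$, and each of $v_P$ and $v_D$ belongs to $\Lambda$ if it is finite. Consequently:*

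(i) *if the primal program is feasible, then $\inf\Psi=0$ if and only if $v_P>-\infty$;*

(ii) *if both programs are feasible, then $\min\Lambda=v_D$ and $\max\Lambda=v_P$, so the duality gap is zero if and only if $\Lambda$ is a singleton.*

*Proof.* We have $|\langle x,y\rangle|\le\sqrt r\|x\circ y\|$. By (4.1), the primal and dual objectives therefore have the same limits along null sequences. By symmetry, it suffices to treat $v_P$.

Let $(x^k,y^k)$ be a null sequence with objective limit $v$, and let $\bar x$ be primal feasible. Then
$$\langle c,\bar x\rangle-\langle d,c-y^k\rangle=\langle\bar x,y^k\rangle\ge-\|\bar x\|\,\|y^k_-\|\to0 .$$
Hence $v\le v_P$.

Now let $v_P$ be finite. For $\eta>0$, let $x_\eta$ minimize $\langle c,x\rangle+\frac\eta2\|x\|^2$ over the primal feasible set. The minimum tends to $v_P$ as $\eta\downarrow0$, and $\langle c,x_\eta\rangle\ge v_P$. Therefore $\langle c,x_\eta\rangle\to v_P$ and $\eta\|x_\eta\|^2\to0$.

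For $\varepsilon>0$, let $x$ minimize
$$\langle c,x\rangle+\frac\eta2\|x\|^2+\frac1{2\varepsilon}\|x_-\|^2$$
over $d+\mathcal L$. By the convergence of the quadratic penalty method, $x\to x_\eta$ and $\|x_-\|^2/\varepsilon\to0$ as $\varepsilon\downarrow0$. The optimality condition says that $y:=-\eta x-x_-/\varepsilon$ lies in $c+\mathcal L^\perp$. Moreover,
$$x\circ y=-\eta x^2-(x_-)^2/\varepsilon,\qquad y_-=-\eta x_+ .$$
Letting $\eta\downarrow0$, with $\varepsilon$ small enough for each $\eta$, gives a null sequence with objective limit $v_P$.

Statements (i) and (ii) now follow from Theorem 3.2 and weak duality. □

**Corollary 4.2.** *Suppose that both programs are feasible, $0<\kappa\le\frac12$, and $\gamma\kappa<v_P-v_D$. Then no connected subset of $\{\Psi\le\kappa^2\}$ contains both a null sequence with objective limit $v_P$ and one with objective limit $v_D$. In particular, this level set is disconnected.*

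*Proof.* The image of a connected subset under $f$ is an interval in $I_\kappa$, so its length is at most $\gamma\kappa$. By Theorem 4.1, the level set contains null sequences of both kinds. □

**Remark 4.3.** It is essential to keep the whole product $x\circ y$. If it is replaced by its trace $\langle x,y\rangle$, then (4.1) makes the merit function convex in $\zeta$. Convex combinations of the two null sequences in Theorem 4.1(ii) then realize every value in $[v_D,v_P]$.

## 5 Examples, Sharpness and Complexity

All our examples use one construction. Let $A$ be an affine map with injective linear part from a Euclidean space into an algebra with symmetric cone $\mathcal K_0$. Let $B_1,\dots,B_J$ be affine maps from the same space into spaces of square matrices, and let $\ell$ be a linear function. Consider
$$\min_{\xi,\,U_j=U_j^T}\ \ell(\xi)\quad\text{s.t.}\quad A(\xi)\in\mathcal K_0,\quad X_j:=\begin{pmatrix}0&B_j(\xi)\\B_j(\xi)^T&U_j\end{pmatrix}\succeq0\quad(j=1,\dots,J). \tag{5.1}$$
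Up to an additive constant in the objective, which we ignore, this is a primal program (1.2) with $x=(A(\xi),X_1,\dots,X_J)$. The space $c+\mathcal L^\perp$ consists of all $y=(y_0,Y_1,\dots,Y_J)$ with
$$Y_j=\begin{pmatrix}T_j&N_j\\N_j^T&0\end{pmatrix},\qquad\nabla\ell=A^*y_0+2\sum_jB_j^*N_j. \tag{5.2}$$
Here $T_j$ is an arbitrary symmetric matrix, and stars denote adjoints of linear parts.

Primal feasibility forces $B_j(\xi)=0$. Dual feasibility forces $N_j=0$, so the dual of (5.1) is equivalent to the dual of $\min\{\ell(\xi):A(\xi)\in\mathcal K_0\}$. For $1\times1$ blocks, this is the mechanism of Ramana's example [13, Example 4].

For $\sigma\in\mathbb R$ and $s,\theta>0$, we shall use the pair
$$X=\begin{pmatrix}0&\sigma\\\sigma&s\end{pmatrix},\qquad Y=\theta\begin{pmatrix}s&-\sigma\\-\sigma&0\end{pmatrix}. \tag{5.3}$$
It satisfies $XY=-\theta\sigma^2I$. Replacing the two zero corners by $\sigma^2/s$ gives a complementary pair of positive semidefinite matrices. In particular, $\|X_-\|\le\sigma^2/s$ and $\|Y_-\|\le\theta\sigma^2/s$.

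**Lemma 5.1.** *The following statements hold for* (5.1).

(i) *Along every null sequence, $B_j(\xi)N_j^T\to0$ for all $j$.*

(ii) *Let $r_1,\dots,r_J\ge0$ be integers. If $\bar\xi$ is a local minimizer of $\ell$ on*
$$\mathcal M:=\{\xi:A(\xi)\in\mathcal K_0,\ \operatorname{rank}B_j(\xi)\le r_j\text{ for all }j\},$$
*then $\ell(\bar\xi)\in\Lambda$.*

*Proof.* (i) Lemma 2.1 gives $X_jY_j\to0$, and the upper left block of this product is $B_j(\xi)N_j^T$.

(ii) Choose a closed ball about $\bar\xi$ on whose intersection with $\mathcal M$ the point $\bar\xi$ minimizes $\ell$. For $\varepsilon>0$, minimize
$$\ell(\xi)+\|\xi-\bar\xi\|^2+\frac1{2\varepsilon}\Big(\|A(\xi)_-\|^2+\sum_j\|B_j(\xi)-R_j\|_F^2\Big)$$
over $\xi$ in the ball and matrices $R_j$ of rank at most $r_j$. By the Eckart–Young theorem, we may take $R_j$ to be a truncated singular value decomposition of $B_j(\xi)$.

The minimum is at most $\ell(\bar\xi)$. So every accumulation point $\xi^*$ as $\varepsilon\downarrow0$ lies in $\mathcal M$ and satisfies
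$$\ell(\xi^*)+\|\xi^*-\bar\xi\|^2\le\ell(\bar\xi)\le\ell(\xi^*).$$
Thus $\xi\to\bar\xi$, and the penalty term, including its factor $1/(2\varepsilon)$, tends to zero. Define
$$2N_j:=-(B_j(\xi)-R_j)/\varepsilon-\varepsilon B_j(\xi).$$
For small $\varepsilon$, the point $\xi$ is interior to the ball, and stationarity in $\xi$ gives
$$\nabla\ell-2\sum_jB_j^*N_j=-A^*\big(A(\xi)_-\big)/\varepsilon+o(1).$$
Since $A^*$ is onto, (5.2) holds for some $y_0=-A(\xi)_-/\varepsilon+o(1)$. As $A(\xi)$ is bounded, we get $\psi(A(\xi),y_0)\to0$.

Fix $j$, and let $B_j(\xi)=O_1\operatorname{diag}(\sigma_i)O_2^T$ be the decomposition that defines $R_j$. Then $N_j=-O_1\operatorname{diag}(\theta_i\sigma_i)O_2^T$, where each $\theta_i$ equals $\varepsilon/2$ or $(\varepsilon+1/\varepsilon)/2$. Furthermore,
$$\sum_i\theta_i\sigma_i^2=\frac\varepsilon2\|B_j(\xi)\|_F^2+\frac1{2\varepsilon}\|B_j(\xi)-R_j\|_F^2\to0.$$
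Take $s:=1/\varepsilon$, $U_j:=sI$ and $T_j:=sO_1\operatorname{diag}(\theta_i)O_1^T$. After an orthogonal change of basis, $(X_j,Y_j)$ is a direct sum of pairs (5.3). Hence $\psi(X_j,Y_j)\to0$, and we have a null sequence with objective limit $\ell(\bar\xi)$. □

We first determine which sets can be $\Lambda$.

**Theorem 5.2.** *A subset of $\mathbb R$ equals $\Lambda$ for some pair* (1.2) *of feasible programs if and only if it is nonempty and finite.*

*Proof.* Necessity is contained in Theorems 3.2 and 4.1. For sufficiency, note that appending a scalar coordinate fixed at $1$, with an arbitrary cost, translates $\Lambda$ by that cost. So it is enough to realize $\{0,-a_1,\dots,-a_J\}$ with all $a_j>0$.

In (5.1), let $A$ express the constraints $\xi_j\ge0$ and $\sum_j\xi_j\le1$. Take $B_j(\xi)=\xi_j$ and $\ell(\xi)=-\sum_ja_j\xi_j$. Both programs are feasible. Applying Lemma 5.1(ii) with all $r_j=0$, or with exactly one $r_j=1$, shows that $0$ and each $-a_j$ belong to $\Lambda$.

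Conversely, take a null sequence, and pass to a subsequence on which $\xi$ converges to a point $\bar\xi$ of the simplex. Let $\nu_j$ and $\nu_0$ be the multipliers of $\xi_j\ge0$ and $\sum_j\xi_j\le1$. Then
$$-a_j=\nu_j-\nu_0+2N_j,\qquad\xi_j\nu_j\to0,\qquad\xi_jN_j\to0,\qquad\nu_0\Big(1-\sum_j\xi_j\Big)\to0 .$$
If $\bar\xi_j>0$, then $\nu_0\to a_j>0$. In that case $\sum_i\bar\xi_i=1$, and $a_i=a_j$ whenever $\bar\xi_i>0$. Thus $\ell(\bar\xi)$ is $0$ or some $-a_j$. □

**Remark 5.3.** Take $J=1$ and $a_1=1$ in this example, so that $\Lambda=\{-1,0\}$. Fix any $\xi\in(0,1]$, set $\nu_0=\nu_1=0$, and use (5.3) with $\sigma=\xi$ and $\theta=1/(2\xi)$. As $s\to\infty$, the distance from $(x,y)$ to the set of complementary pairs tends to zero.

The natural residual and the Fischer–Burmeister function are globally Lipschitz (see [17] for the latter), so both tend to zero. The same holds for the Yamashita–Fukushima function tested in [18], since $\langle x,y\rangle=-\xi<0$. Each of these functions therefore admits every $-\xi\in[-1,0)$ as a limiting objective value, whereas $\Psi\to\xi^2/4$.

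For matrices of order $r$, Theorem 3.2 allows $2^{O(r^2)}$ values. This many can occur.

**Theorem 5.4.** *For every $r\ge10$, there is a pair of feasible programs over the cone of real positive semidefinite matrices of order $r$ with*
$$|\Lambda|\ge2^{\lfloor(r-2)/8\rfloor^2}.$$
*Hence the maximum of $|\Lambda|$ over such pairs is $2^{\Theta(r^2)}$.*

*Proof.* Put $m:=\lfloor(r-2)/8\rfloor$. The variables are $\tau\in\mathbb R$ and $\xi\in\mathbb R^{m\times m}$, and entries of $\xi$ with an index out of range are read as zero. For a parameter $t>0$, $1\le i,j\le m$ and $1\le l\le2m$, define
$$P_{il}:=t^{(l-i)^2}\xi_{i,l-i},\qquad Q_{lj}:=t^{(l-j)^2-l^2}\xi_{l-j,j},\qquad W_{ij}:=t^{-2ij}.$$
Quadratic weights of this kind go back to Strassen's degeneration of matrix multiplication [15]. We have
$$t^{2ij}(PQ)_{ij}=\sum_lt^{(l-i-j)^2}\xi_{i,l-i}\,\xi_{l-j,j}=\xi_{ij}^2+O(t).$$
By the implicit function theorem, for small $t$ the system $PQ=W$ has an isolated real solution near each of the $2^{m^2}$ matrices with entries $\pm1$. Fix such a $t$, small enough that these solutions $\xi^\alpha$ are distinct and have spectral norm below $2m$.

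In (5.1), take $J=1$ and
$$B_1(\tau,\xi):=\begin{pmatrix}\tau I_{2m}&Q\\P&\tau W\end{pmatrix}.$$
Let $A$ express the constraints
$$0\le\tau\le1,\qquad\begin{pmatrix}2mI&\xi\\\xi^T&2mI\end{pmatrix}\succeq0 .$$
Choose a linear $\ell$ that takes distinct negative values at the points $(1,\xi^\alpha)$. The primal program is feasible at the origin. The dual is feasible because $\{A\in\mathcal K_0\}$ is compact and has a Slater point.

For $\tau\ne0$, the condition $\operatorname{rank}B_1\le2m$ is equivalent to $PQ=\tau^2W$. Near $(1,\xi^\alpha)$, the set $\mathcal M$ for $r_1=2m$ therefore consists of the points $\tau(1,\xi^\alpha)$ with $\tau\le1$. So each $(1,\xi^\alpha)$ is a local minimizer, and Lemma 5.1(ii) gives $|\Lambda|\ge2^{m^2}$.

The blocks have total order $8m+2\le r$. Place them along the diagonal of one matrix of order $r$, and fill the rest of the diagonal with ones. Extending the dual variables by zeros preserves dual feasibility and all null sequences. The upper bound is Theorem 3.2 with $n=r(r+1)/2$. □

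Next we show that $\gamma$ must grow exponentially with $n$. The example uses repeated squaring, in the manner of [16].

**Theorem 5.5.** *For every $k\ge2$, there is a pair of feasible programs with $n=3k+1$ and $v_P-v_D=1$ for which both* (3.6) *and Corollary 4.2 fail if $\gamma$ is replaced by any positive number below $2^k$.*

*Proof.* In (5.1), take $\ell(\xi)=-\xi_k$, $J=1$ and $B_1(\xi)=\xi_1$. Let $A$ express
$$\xi_k\le1,\qquad\begin{pmatrix}\xi_{j-1}&\xi_j\\\xi_j&1\end{pmatrix}\succeq0\quad(j=2,\dots,k).$$
Then $v_P=0$. Since these constraints have a Slater point, $v_D=-1$.

Let $(t,u)$ range over the connected set $\big((0,1]\times\{1\}\big)\cup\big(\{1\}\times(0,1]\big)$. Put $\xi_j:=t^{2^{k-j}}$. Give the scalar constraint the multiplier $1-u$, and give the $j$th block the multiplier
$$p_j\begin{pmatrix}1&-\xi_j\\-\xi_j&\xi_j^2\end{pmatrix},\qquad p_j:=\frac{2^{j-k-1}ut}{\xi_j^2}.$$
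Then $\psi(A(\xi),y_0)=0$. We have $2p_k\xi_k=u$ and $p_{j+1}=2p_j\xi_j$, so (5.2) holds with $N_1=-p_2/2$.

Fix $\delta>0$, and complete the pair by (5.3) with $\sigma=\xi_1$, $\theta=p_2/(2\xi_1)$ and $s=1/(\delta ut)$. Then $\theta\sigma^2=2^{-k}ut$, and we obtain a continuous curve on which
$$f=-t,\qquad\Psi\le(ut)^2(4^{-k}+\delta^2).$$
Its two ends give null sequences with objective limits $0$ and $-1$, and the whole curve lies in $\{\Psi\le4^{-k}+\delta^2\}$. Moreover, $\Lambda$ is finite and contains $0$, so $\operatorname{dist}(f,\Lambda)=t$ for small $t$. Both assertions follow by taking $\delta$ small. □

By Theorem 4.1(i), when the primal program is feasible, the condition $\inf\Psi=0$ only says that it is bounded. Without feasibility, the condition is much harder to decide. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over $\mathbb R$. It contains NP.

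**Theorem 5.6.** *For programs* (1.2) *with rational data over products of real positive semidefinite cones, deciding whether $\inf\Psi=0$ is $\exists\mathbb R$-complete. It remains so when all blocks have order at most four.*

*Proof.* We reduce from the following problem, which is $\exists\mathbb R$-complete [1]. Given equations of the forms $\xi_a=1$, $\xi_a+\xi_b=\xi_{b'}$ and $\xi_a\xi_b=1$, decide whether they have a solution with all variables in $[\frac12,2]$.

Let $A$ include the bounds on the variables and the linear equations, each written as two inequalities. For the $j$th product equation $\xi_a\xi_b=1$, introduce a variable $z_j$, add to $A$ the constraints
$$z_j\ge0,\qquad\begin{pmatrix}\xi_a&1\\1&\xi_b\end{pmatrix}\succeq0,$$
and put
$$B_j:=\begin{pmatrix}\xi_a&1\\1&\xi_b+z_j\end{pmatrix}.$$
Take $\ell:=-\sum_jz_j$. The resulting program (5.1) has blocks of order at most four, and it can be put in the form (1.2) in polynomial time.

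Let all $r_j=1$. On $\mathcal M$ we have $\xi_a(\xi_b+z_j)=1$, $\xi_a\xi_b\ge1$ and $z_j\ge0$. Thus $\mathcal M$ consists of the solutions of the given system, with $z=0$. If a solution exists, it minimizes $\ell$ on $\mathcal M$, and $\inf\Psi=0$ by Lemma 5.1(ii).

Conversely, take a null sequence. If $\nu_j$ is the multiplier of $z_j\ge0$, then (5.2) gives $-1=\nu_j+2(N_j)_{22}$. Since the negative part of $\nu_j$ tends to zero, $(N_j)_{22}\le-\frac12+o(1)$. By Lemma 5.1(i), the smallest singular value of $B_j$ tends to zero.

The variables $\xi$ are bounded, and $z_j$ is bounded below. If $z_j\to+\infty$ along a subsequence, that singular value would be $\xi_a+o(1)\ge\frac12-o(1)$. Hence $z$ is bounded as well. Any accumulation point of $(\xi,z)$ lies in $\mathcal M$, so the system is solvable.

It remains to prove membership in $\exists\mathbb R$. The number $2\inf\Psi$ is the infimum of the rational polynomial $q$ of degree at most four that appears in (3.7). Apply quantifier elimination [5, Theorem 14.16] to the formula "there is a point with $q<\varepsilon$", with free variable $\varepsilon$. It follows that the infimum is a root of a nonzero integer polynomial whose coefficients have bit size at most $2^{\mathrm{poly}(\beta)}$, where $\beta$ is the input size.

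So there is a polynomial $\pi$ such that a positive infimum exceeds $\varepsilon_0:=2^{-2^{\pi(\beta)}}$. The number $\varepsilon_0$ can be defined by $\pi(\beta)$ squarings. Therefore $\inf\Psi=0$ is equivalent to the existence of a point with $q<\varepsilon_0$, which is an existential sentence of polynomial length. □

## References

[1] M. Abrahamsen, A. Adamaszek and T. Miltzow, The art gallery problem is $\exists\mathbb R$-complete, *J. ACM* 69 (2022), Article 4.

[2] L.V. Ahlfors, An extension of Schwarz's lemma, *Trans. Amer. Math. Soc.* 43 (1938) 359–364.

[3] R. Andreani, E.H. Fukuda, G. Haeser, D.O. Santos and L.D. Secchin, Optimality conditions for nonlinear second-order cone programming and symmetric cone programming, *J. Optim. Theory Appl.* 200 (2024) 1–33.

[4] R. Andreani, J.M. Martínez and B.F. Svaiter, A new sequential optimality condition for constrained optimization and algorithmic consequences, *SIAM J. Optim.* 20 (2010) 3533–3554.

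[5] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[6] J.S. Chen and P. Tseng, An unconstrained smooth minimization reformulation of the second-order cone complementarity problem, *Math. Program.* 104 (2005) 293–327.

[7] D. D'Acunto and K. Kurdyka, Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials, *Ann. Polon. Math.* 87 (2005) 51–61.

[8] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[9] J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.* 24 (1983) 239–277.

[10] A.D. Ioffe, A Sard theorem for tame set-valued mappings, *J. Math. Anal. Appl.* 335 (2007) 882–901.

[11] K. Kurdyka, P. Orro and S. Simon, Semialgebraic Sard theorem for generalized critical values, *J. Differential Geom.* 56 (2000) 67–92.

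[12] J. Milnor, On the Betti numbers of real varieties, *Proc. Amer. Math. Soc.* 15 (1964) 275–280.

[13] M.V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, *Math. Program.* 77 (1997) 129–162.

[14] G. Pataki, Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors, arXiv:2607.12942, 2026.

[15] V. Strassen, Relative bilinear complexity and matrix multiplication, *J. Reine Angew. Math.* 375/376 (1987) 406–443.

[16] J.F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.* 10 (2000) 1228–1248.

[17] D. Sun and J. Sun, Strong semismoothness of the Fischer–Burmeister SDC and SOC complementarity functions, *Math. Program.* 103 (2005) 575–581.

[18] G. Sun, P. Zhang, L. Yu and G.-H. Lin, New smoothing merit function for symmetric cone complementarity problem, *Pac. J. Optim.* 17 (2021) 577–593.

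[19] P. Tseng, Growth behavior of a class of merit functions for the nonlinear complementarity problem, *J. Optim. Theory Appl.* 89 (1996) 17–37.

[20] T. Tsuchiya, B.F. Lourenço, M. Muramatsu and T. Okuno, A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms, *Math. Program.* 200 (2023) 531–568.

[21] T. Tsuchiya, B.F. Lourenço, M. Muramatsu and T. Okuno, Closing duality gaps of SDPs through perturbation, arXiv:2304.04433, 2023.

[22] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* 264 (1983) 495–515.
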